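\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\str}{\mathrm{str}}
\newcommand{\tac}{\mathrm{tac}}

\title{\LARGE \bf Optimal Time-Scale Separation for Coupled
Hierarchical Multi-Agent Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical multi-agent reinforcement learning alternates one
strategic update with $N_f$ tactical episodes, so its cost depends on
how large $N_f$ must be. For the Asynchronous Hierarchical Policy
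Gradient (AHPG) algorithm, Wang, Xu, Zhang, and Ren proved an
$\cO(\log K/\sqrt K)$ rate after $K$ strategic updates with
$N_f\asymp\sqrt K$. This amounts to
$\cO(\epsilon^{-6}\log^3(1/\epsilon))$ episodes for an
$\epsilon$-stationary point. Their proof assumes a
Polyak--{\L}ojasiewicz (PL) condition, round-robin updates, and a
warm-start bound on the iterates. This paper proves the optimal rate
$\cO(1/\sqrt K)$ without these three hypotheses and determines the
order of separation it requires. If the tactical team objective is PL,
as in their additive model, $N_f=1$ suffices. If it is instead Lipschitz in the
strategic parameters, as with bounded rewards, $N_f\asymp K^{1/4}$ is
necessary and sufficient. With neither property the answer is
$N_f\asymp K^{1/2}$. The episode complexities are
$\Theta(\epsilon^{-4})$, $\Theta(\epsilon^{-5})$, and
$\Theta(\epsilon^{-6})$, and for small $\epsilon$ the last two are tight
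in every problem constant. The lower bounds hold for all randomized
stochastic-gradient algorithms, even with exact strategic gradients, two
individually strongly concave agents, and a unique tactical equilibrium.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}

Hierarchical multi-agent reinforcement learning divides a coordination
task between a slow central planner and fast distributed agents. In the
CHMAS framework of Wang, Xu, Zhang, and Ren \cite{chmas}, the two
layers influence each other. Each strategic update changes the problem
that the agents face, and unfinished tactical learning biases the next
strategic gradient. Their AHPG algorithm therefore runs $N_f$ tactical
episodes per strategic update.

The main theorem of \cite{chmas} takes $N_f\asymp\sqrt K$ and bounds the
squared strategic and tactical gradient norms by $\cO(\log K/\sqrt K)$
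and $\cO(1/\sqrt K)$. It uses order $K^{3/2}$ episodes. It also
\emph{assumes} that each agent starts epoch $k$ within $\cO(1/\sqrt k)$
of optimality, which is a property of the trajectory being analyzed.

Faster schemes are known in two-time-scale stochastic approximation
\cite{borkar} when the lower level is well behaved as a whole. With a
strongly monotone lower level and a nonconvex upper level, the rate
$K^{-2/5}$ of \cite{hong,zdr} was improved to $K^{-1/2}$ using a smooth
solution map \cite{alset}, using operator averaging (up to a logarithm)
\cite{zengdoan}, and finally using neither \cite{huang}. Comparable
rates under PL-type conditions are known for minimax problems
\cite{yang} and Stackelberg mean-field games \cite{smfg}. The
multi-follower analyses in \cite{niu,maheshwari} assume, respectively,
a strongly monotone follower game and a convergence rate for the
followers.

Interacting agents need not have any of these properties. A team
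objective can be strongly concave in each agent's parameters and still
be nonconcave jointly. Existing lower bounds do not settle this case
either. The single-level bound is $\Omega(\epsilon^{-4})$
\cite{arjevani}. The $\Omega(\epsilon^{-6})$ bounds for bi-level
problems with a strongly convex lower level \cite{kwon,gu,panyang}
concern a different model, in which an implicit gradient must be
estimated. In the model of \cite{chmas}, the strategic gradient is
unbiased once the tactical layer has converged.

This paper makes three contributions, summarized in
Table~\ref{tab:main}. First, we prove an $\cO(1/\sqrt K)$ rate for both
layers of AHPG with simultaneous updates, no warm-start hypothesis, and
no PL condition. Second, we reduce the separation to $N_f=1$ under a
team PL condition and to $N_f\asymp K^{1/4}$ under bounded strategic
sensitivity. The former extends the rate of \cite{huang}, for gradient
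lower levels, beyond strong concavity. The latter needs no curvature at
all. Third, we prove matching lower bounds on tactical episodes in all
three regimes. To our knowledge these lower bounds, and the
$\epsilon^{-5}$ upper bound without curvature, are new.

\begin{table}[h]
\centering
\caption{Tactical episodes needed for $\E\|\nabla F\|^2\le\epsilon^2$.}
\label{tab:main}
\begin{tabular}{lcc}
\toprule
Tactical layer & $N_f$ & Episodes\\
\midrule
PL and warm start \cite{chmas} & $K^{1/2}$ &
  $\cO(\epsilon^{-6}\log^3\frac1\epsilon)$\\
I: team PL & $1$ & $\Theta(\epsilon^{-4})$\\
II: bounded sensitivity & $K^{1/4}$ & $\Theta(\epsilon^{-5})$\\
III: general & $K^{1/2}$ & $\Theta(\epsilon^{-6})$\\
\bottomrule
\end{tabular}
\end{table}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PRELIMINARIES}

\subsection{Strategic and Tactical Layers}

We write $x=\theta^{\str}$ for the strategic parameters and
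$y=(y_1,\dots,y_N)$ for the parameters of the $N$ tactical agents. All
range over Euclidean spaces. The expected returns are $J^{\str}(x,y)$
and $J_i^{\tac}(x,y)$. As in the analysis of \cite{chmas}, the
underlying decision processes enter only through these functions and
their stochastic gradients.

\begin{definition}[Team Objective]
A team objective is a function $G(x,y)$ such that, for each $i$,
$J_i^{\tac}-G$ does not depend on $y_i$.
\end{definition}

Both cooperative models in \cite{chmas} have one. With a common reward,
$G=J_i^{\tac}$. In the additive model, agent $i$'s return depends on
$y$ only through $y_i$, and $G=\sum_iJ_i^{\tac}$.

\subsection{Smoothness and the PL Condition}

A function is $L$-smooth if its gradient is $L$-Lipschitz. For a $C^1$
function, it suffices to check this for the restriction to every line.
A nonnegative $L$-smooth $f$ satisfies
\begin{equation}\label{eq:self}
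\|\nabla f\|^2\le 2Lf .
\end{equation}
A smooth $f$ is $\mu$-PL if $\|\nabla f\|^2\ge2\mu(\sup f-f)$. It then
attains its supremum and obeys the error bound \cite{karimi}
\begin{equation}\label{eq:eb}
\mu\,\mathrm{dist}(y,\arg\max f)\le\|\nabla f(y)\| .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PROBLEM FORMULATION}

\subsection{Gradient Model}

Let $F(x)$ be the strategic objective with a converged tactical layer,
written $J^{\str}(\theta^{\str})$ in \cite{chmas}. A \emph{tactical
episode} at $(x,y)$ returns an estimate $g^{\tac}$ of
$\nabla_yG(x,y)$, whose $i$th block is agent $i$'s own policy gradient.
A \emph{strategic sample} returns an estimate $g^{\str}$ with mean
$h(x,y)$. We keep the premise of \cite{chmas} that the bias
$h-\nabla F$ comes only from unfinished tactical learning
(Assumption~\ref{as:coupling} below).

\subsection{Episode Complexity}

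\begin{definition}[Episode Complexity]
An algorithm with budgets $(K,\mathsf T)$ draws at most $K$ strategic
samples and $\mathsf T$ tactical episodes, at adaptively and possibly
randomly chosen points, and outputs $\hat x$. For a class of instances,
$\mathsf T^*(\epsilon)$ is the least $\mathsf T$ such that, for some
finite $K$, some such algorithm achieves
$\E\|\nabla F(\hat x)\|^2\le\epsilon^2$ on every instance of every
dimension.
\end{definition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{ASYNCHRONOUS LEARNING ALGORITHM}

\subsection{Algorithm Design Principles}

The following informal accounting motivates the choice of $N_f$.

\emph{Amortized tactical progress.} The agents need not converge in
every epoch. Over the whole run, they need only recover the team value
that strategic updates remove. While their gradient has order
$\epsilon$, they recover order $\epsilon^4$ per noisy episode.

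\emph{Separation matched to sensitivity.} The strategic drift has total
length of order $1/\epsilon$. The loss per unit length has order
$\epsilon$ under a team PL condition, order $1$ under bounded
sensitivity, and order $1/\epsilon$ in general. This suggests the
exponents $4$, $5$, and $6$.

\subsection{Algorithm Specification}

Algorithm~\ref{alg} is the parameter recursion of AHPG \cite{chmas}
with a constant strategic step in place of a decaying one. The step
will depend on $K$, as the tactical step and $N_f$ already do in
\cite{chmas}.

\begin{algorithm}[h]
\caption{AHPG with constant step sizes}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_1$, $y_{1,0}$, steps $\alpha,\beta>0$, integers $K,N_f$
\FOR{$k=1,\dots,K$}
  \FOR{$e=0,\dots,N_f-1$}
    \STATE Run a tactical episode at $(x_k,y_{k,e})$
    \STATE $y_{k,e+1}=y_{k,e}+\beta g^{\tac}$ (agents in parallel)
  \ENDFOR
  \STATE Draw a strategic sample at $(x_k,y_{k,N_f})$
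  \STATE $x_{k+1}=x_k+\alpha g^{\str}$, \quad $y_{k+1,0}=y_{k,N_f}$
\ENDFOR
\STATE Output $\hat x$ uniformly from $x_1,\dots,x_K$
\end{algorithmic}
\end{algorithm}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONVERGENCE ANALYSIS}

\begin{assumption}[Regularity]\label{as:reg}
\begin{enumerate}
\item \textbf{Smoothness}: $F$ is $L$-smooth, and $G$ is $L$-smooth in
$(x,y)$.
\item \textbf{Boundedness}: $\sup F-F(x_1)\le\Delta$ and
$\sup G-G(x_1,y_{1,0})\le\Delta_{\tac}$.
\item \textbf{Bounded variance}: Given the past, $g^{\tac}$ and
$g^{\str}$ have means $\nabla_yG$ and $h$ at the query point, and total
variances at most $\sigma_{\tac}^2$ and $\sigma_{\str}^2$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Coupling]\label{as:coupling}
For some $B>0$ and all $(x,y)$,
\[
\|h(x,y)-\nabla F(x)\|\le B\|\nabla_yG(x,y)\|.
\]
\end{assumption}

\begin{definition}[Regimes]
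An instance satisfying Assumptions~\ref{as:reg}--\ref{as:coupling} is
in \emph{Regime I} if $G(x,\cdot)$ is $\mu$-PL for every $x$, where we
set $\kappa=L/\mu\ge1$. It is in \emph{Regime II} if
$\|\nabla_xG\|\le M$ everywhere. \emph{Regime III} imposes no further
condition.
\end{definition}

\begin{remark}
In \cite{chmas}, each agent's landscape is $\mu$-PL and the bias is at
most $L_b\|y-y^*\|$. For the PL condition to control this distance, as
their proof requires, $y_i^*$ is taken to be a nearest maximizer of
agent $i$'s landscape. Applying \eqref{eq:eb} to each agent then gives
Assumption~\ref{as:coupling} with $B=L_b/\mu$. We read the smoothness
hypothesis of \cite{chmas} as joint in $(x,y)$. Without the warm-start
hypothesis, nothing else would limit the effect of $x$ on the agents.
\end{remark}

\begin{remark}
A separable sum of $\mu$-PL functions is $\mu$-PL. Hence the additive
model of \cite{chmas} lies in Regime I, with its per-agent smoothness
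and variance constants multiplied by at most $N$. Interacting agents
with bounded rewards lie in Regime II. Indeed, if $G$ is a return with
range of length $D$ minus a regularizer depending only on $y$, then
\eqref{eq:self} gives $M=\sqrt{2LD}$.
\end{remark}

We measure the two layers by
\begin{align*}
P&=\frac1K\sum_{k=1}^K\E\|\nabla F(x_k)\|^2=\E\|\nabla F(\hat x)\|^2,\\
Q&=\frac1{KN_f}\sum_{k=1}^K\sum_{e=0}^{N_f-1}
\E\|\nabla_yG(x_k,y_{k,e})\|^2 .
\end{align*}
Here $P$ dominates the strategic criterion of \cite{chmas}, which is a
minimum over $k$, and $Q$ is their tactical criterion.

\begin{theorem}[AHPG Convergence]\label{thm:upper}
Let Assumptions~\ref{as:reg}--\ref{as:coupling} hold. Put
$\gamma=\alpha/(\beta N_f)$, and let $\ell=3\kappa L$ in Regime I and
$\ell=L$ otherwise. Suppose that
\begin{equation}\label{eq:steps}
L\alpha\le\tfrac12,\qquad L\beta N_f\le\tfrac12,\qquad
40B^2\ell\alpha\gamma\le1,
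\end{equation}
and define
\begin{align*}
Y_0={}&\frac{2\Delta+10B^2\gamma\Delta_{\tac}}{\alpha K}
+(L+5B^2\ell\gamma)\alpha\sigma_{\str}^2\\
&+5B^2L\beta\sigma_{\tac}^2 .
\end{align*}
Then $\max\{P,5B^2Q\}$ is at most
\begin{enumerate}
\item $4Y_0$ in Regime I, provided $30\kappa B\gamma\le1$;
\item $2Y_0+400B^4M^2\gamma^2$ in Regime II;
\item $4Y_0$ in Regime III, provided $160B^2L\alpha\gamma K\le1$.
\end{enumerate}
\end{theorem}

The proof retains the squared mean update in the strategic ascent
inequality, as in \cite{alset,huang}, and tracks a value gap, as in
\cite{yang}. In place of a contraction argument, it uses one budget for
the whole run.

\begin{proof}
Write $n=N_f$, $\bar y_k=y_{k,n}$, $h_k=h(x_k,\bar y_k)$, and
\[
H=\frac1K\sum_k\E\|h_k\|^2,\quad
R=\frac1K\sum_k\E\|\nabla_yG(x_k,\bar y_k)\|^2 .
\]
The maps $\nabla F$, $\nabla G$, and $h$ grow at most linearly, so all
expectations below are finite.

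\textbf{Strategic layer.}
Smoothness gives
\begin{align*}
\E F(x_{k+1})\ge{}&\E F(x_k)+\alpha\E\langle\nabla F(x_k),h_k\rangle\\
&-\tfrac{L\alpha^2}{2}(\E\|h_k\|^2+\sigma_{\str}^2).
\end{align*}
Use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$,
Assumption~\ref{as:coupling}, and $L\alpha\le\frac12$. Summing over
$k$ yields
\begin{equation}\label{eq:str}
P+\tfrac12H\le\frac{2\Delta}{\alpha K}+L\alpha\sigma_{\str}^2+B^2R .
\end{equation}

\textbf{Bias bound.}
Fix $k$, and let $Q_k$ be the average of
$\E\|\nabla_yG(x_k,y_{k,e})\|^2$ over $0\le e<n$. Splitting
$\bar y_k-y_{k,e}$ into its drift and its martingale part gives
\[
\E\|\bar y_k-y_{k,e}\|^2\le2\beta^2n^2Q_k+2\beta^2n\sigma_{\tac}^2 .
\]
By smoothness, $\|\nabla_yG(x_k,\bar y_k)\|^2$ is at most
$2\|\nabla_yG(x_k,y_{k,e})\|^2+2L^2\|\bar y_k-y_{k,e}\|^2$. Average
over $e$ and $k$ and use $L\beta n\le\frac12$ to obtain
\begin{equation}\label{eq:last}
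R\le3Q+2L\beta\sigma_{\tac}^2 .
\end{equation}

\textbf{Effect of a strategic update.}
Let $U(x,y)=\max_{y'}G(x,y')-G(x,y)$ in Regime I, and let
$U=\sup G-G$ otherwise. Then $U\ge0$ and
$U(x_1,y_{1,0})\le\Delta_{\tac}$. We claim that for each $(x,y)$ there
is a vector $v$ with $\|v\|\le\rho(x,y)$ such that, for all $z$,
\begin{equation}\label{eq:gap}
U(x+z,y)\le U(x,y)+\langle v,z\rangle+\tfrac\ell2\|z\|^2 .
\end{equation}
Here $\rho$ equals $\kappa\|\nabla_yG\|$, $M$, and $\sqrt{2LU}$ in
Regimes I, II, and III, respectively.

In Regimes II and III, take $v=-\nabla_xG(x,y)$, using \eqref{eq:self}
for the latter. In Regime I, let $y^*$ be a maximizer of $G(x,\cdot)$
nearest to $y$. Since $\nabla_yG(x,y^*)=0$, the PL inequality at
$(x+z,y^*)$ gives
\[
\max_{y'}G(x+z,y')\le G(x+z,y^*)+\tfrac{L^2}{2\mu}\|z\|^2 .
\]
Expanding $G(\cdot,y^*)$ and $G(\cdot,y)$ around $x$ proves
\eqref{eq:gap} with $v=\nabla_xG(x,y^*)-\nabla_xG(x,y)$, because
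$(2+\kappa)L\le\ell$. By \eqref{eq:eb},
$\|v\|\le L\|y-y^*\|\le\rho$.

\textbf{Tactical layer.}
Since $L\beta\le1$, a tactical step changes $\E U$ by at most
\[
-\tfrac\beta2\E\|\nabla_yG(x_k,y_{k,e})\|^2
+\tfrac{L\beta^2}{2}\sigma_{\tac}^2 .
\]
By \eqref{eq:gap}, a strategic step changes it by at most
\[
\alpha\E[\rho(x_k,\bar y_k)\|h_k\|]
+\tfrac{\ell\alpha^2}{2}(\E\|h_k\|^2+\sigma_{\str}^2).
\]
Set $W=K^{-1}\sum_k\E\rho(x_k,\bar y_k)^2$ and
\begin{align*}
\mathcal E={}&\Delta_{\tac}+\alpha K\sqrt{WH}
+\tfrac{\ell\alpha^2K}{2}(H+\sigma_{\str}^2)\\
&+\tfrac{L\beta^2nK}{2}\sigma_{\tac}^2 .
\end{align*}
Telescoping, the Cauchy--Schwarz inequality, and $U\ge0$ give
\begin{equation}\label{eq:budget}
\tfrac{\beta nK}{2}Q\le\mathcal E,\qquad
\max_{k\le K}\E U(x_k,\bar y_k)\le\mathcal E .
\end{equation}
Put $Z=\mathcal E/(\beta nK)$. Then $Q\le2Z$ and
$L\beta\sigma_{\tac}^2\le2Z$, so $R\le10Z$ by \eqref{eq:last}.

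\textbf{Combining the layers.}
Let $Y=2\Delta/(\alpha K)+L\alpha\sigma_{\str}^2+10B^2Z$. By
\eqref{eq:str} and the preceding bounds, each of $P$, $H/2$, $B^2R$,
and $5B^2Q$ is at most $Y$. Expanding $Z$,
\[
Y=Y_0+10B^2\gamma\sqrt{WH}+5B^2\ell\alpha\gamma H .
\]
Since $H\le2Y$, the last term is at most $Y/4$ by \eqref{eq:steps}.
The middle term is at most $Y/4+200B^4\gamma^2W$ by Young's
inequality. Hence
\begin{equation}\label{eq:master}
Y\le2Y_0+400B^4\gamma^2W .
\end{equation}
In Regime II, $W=M^2$, which proves the claim. In Regime I,
$W=\kappa^2R\le\kappa^2Y/B^2$. In Regime III, \eqref{eq:budget} gives
$W\le2L\mathcal E\le L\beta nKY/(5B^2)$. In both cases the stated
proviso makes the last term of \eqref{eq:master} at most $Y/2$, so
$Y\le4Y_0$.
\end{proof}

\begin{corollary}\label{cor:rate}
(a) Take $\beta=1/(4L\sqrt K)$ and $\alpha=\alpha_0/\sqrt K$, where
$\alpha_0>0$ is sufficiently small in terms of $L$ and $B$ (and
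$\kappa$ in Regime I). Let $N_f$ be $1$, $\lceil K^{1/4}\rceil$, and
$\lceil K^{1/2}\rceil$ in Regimes I, II, and III. Then
\[
P+Q=\cO(1/\sqrt K).
\]
Thus $P+Q\le\epsilon^2$ is reached with $\cO(\epsilon^{-4})$ strategic
samples and, respectively, $\cO(\epsilon^{-4})$, $\cO(\epsilon^{-5})$,
and $\cO(\epsilon^{-6})$ tactical episodes.

(b) Let $\Delta,M,\sigma_{\tac}>0$. For an absolute constant $C$ and
all sufficiently small $\epsilon$, Algorithm~\ref{alg} reaches
$\max\{P,5B^2Q\}\le\epsilon^2$ with
\[
KN_f\le C\times\begin{cases}
\Delta MLB^4\sigma_{\tac}^2\,\epsilon^{-5}&\text{in Regime II},\\
\Delta^2L^2B^4\sigma_{\tac}^2\,\epsilon^{-6}&\text{in Regime III}.
\end{cases}
\]
\end{corollary}

\begin{proof}
(a) We have $L\beta N_f\le\frac12$ and $\gamma=4L\alpha_0/N_f$. In
Regime III, $\alpha\gamma K\le4L\alpha_0^2$. So for small $\alpha_0$,
the conditions of Theorem~\ref{thm:upper} hold for every $K$. Moreover
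$Y_0=\cO(K^{-1/2})$, and $\gamma^2=\cO(K^{-1/2})$ in Regime II.

(b) With $C_1=400$, choose
\[
\alpha=\frac{\epsilon^2}{C_1L(\sigma_{\str}^2+C_1B^2L\Delta)},\qquad
\beta=\frac{\epsilon^2}{C_1B^2L\sigma_{\tac}^2},
\]
$K=\lceil C_1\Delta/(\alpha\epsilon^2)\rceil$, and
$N_f=\lceil\alpha/(\beta\gamma_0)\rceil$. Here
$\gamma_0=\epsilon/(C_1B^2M)$ in Regime II and
$\gamma_0=1/(160B^2L\alpha K)$ in Regime III. As $\epsilon\to0$, we
have $\gamma\le\gamma_0\to0$ and
$L\beta N_f\le L\beta+L\alpha/\gamma_0\le160/C_1+o(1)$. Hence
Theorem~\ref{thm:upper} applies with $Y_0\le(8+o(1))\epsilon^2/C_1$,
and its bound is below $\epsilon^2$. Finally,
$KN_f\le K+\alpha K/(\beta\gamma_0)$ and $K=\cO(\epsilon^{-4})$.
\end{proof}

\begin{remark}
If each agent's landscape is $\mu$-PL, the sum of the agents' expected
optimality gaps, averaged over the run, is at most
$Q/(2\mu)=\cO(1/\sqrt K)$. An averaged form of the warm-start
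hypothesis of \cite{chmas} is thus a conclusion here.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{MATCHING LOWER BOUNDS}

\begin{theorem}[Optimality]\label{thm:lower}
There are absolute constants $c,\kappa_0>0$ with the following
property. Fix $L,B,\Delta,M,\sigma_{\tac}>0$, $\kappa\ge\kappa_0$, and
$\Delta_{\tac},\sigma_{\str}\ge0$. For all sufficiently small
$\epsilon$,
\[
\mathsf T^*(\epsilon)\ge c\times\begin{cases}
\Delta L\min\{1,B\}^3\sigma_{\tac}^2\,\epsilon^{-4}&\text{(I)},\\
\Delta MLB^4\sigma_{\tac}^2\,\epsilon^{-5}&\text{(II)},\\
\Delta^2L^2B^4\sigma_{\tac}^2\,\epsilon^{-6}&\text{(III)}.
\end{cases}
\]
These bounds hold on instances for which:
\begin{enumerate}
\item $N=2$, and $G$ is $(L/3)$-strongly concave in each $y_i$;
\item $G$ is a bounded function minus a convex quadratic in $y$, and
$G(x,\cdot)$ has exactly one stationary point, its maximizer $y^*(x)$;
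\item $h=\nabla_xJ^{\str}$ and $F(x)=J^{\str}(x,y^*(x))$ for a jointly
$L$-smooth $J^{\str}$ that is bounded above;
\item strategic samples reveal the full gradient $\nabla J^{\str}$
exactly, and tactical episodes estimate the full gradient $\nabla G$
without bias and with variance at most $\sigma_{\tac}^2$.
\end{enumerate}
\end{theorem}

In particular, the hard instances satisfy the per-agent PL and
Lipschitz coupling hypotheses of \cite{chmas}.

The construction borrows several ideas. Chains that reveal one link at
a time are used in \cite{carmon}. Bernoulli masking of the newest link
and smooth gates that locate it come from \cite{arjevani}. Inner chains
are placed between outer links in \cite{li}, and scaled by a
perspective transformation in \cite{panli}. Here the inner length may
grow with $1/\epsilon$, while the gates keep the total weight of all
inner chains bounded. This bounded weight is what allows many expensive
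stages within Regime II.

\subsection{Hard Instance}

In this section, subscripts on $x$ denote blocks, and $\lesssim$ hides
absolute constants. Fix a nonincreasing $C^\infty$ function $\psi$
equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let
$c_\psi=2\sup|\psi'|$, $\bar b=4c_\psi$, and
\[
\varphi(t)=\int_{-\infty}^t\psi(|\tau-1|/c_\psi)\,d\tau .
\]
Then $0\le\varphi\le\bar b$, $\varphi'(1)=1$, $|\varphi''|\le\frac12$,
and $\varphi'$ has compact support. For a unit vector $u\in\R^d$, put
\begin{gather*}
a_u(z)=\psi(8\|z-u\|),\qquad A_u(z)=\psi(4\|z-u\|),\\
b_u(z)=\varphi(\langle u,z\rangle).
\end{gather*}
We call $a_u$ and $A_u$ the \emph{bumps} of $u$. Note that $a_u(z)>0$
implies $A_u(z)=1$. All three functions have first and second
derivatives bounded independently of $d$. For unit vectors
$\mathbf v=(v_1,\dots,v_m)$, define the chain
\[
C_{\mathbf v}(z)=b_{v_1}(z_1)
+\sum_{j=2}^ma_{v_{j-1}}(z_{j-1})\,b_{v_j}(z_j).
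\]

\begin{lemma}\label{lem:chain}
The only stationary point of $C_{\mathbf v}(z)-\frac12\|z\|^2$ is
$z=\mathbf v$. Its gradient has norm at least $1/16$ whenever
$\|z_j-v_j\|>1/8$ for some $j$.
\end{lemma}

\begin{proof}
Suppose $j=1$ or $\|z_{j-1}-v_{j-1}\|\le1/8$, and let $\zeta=z_j-v_j$.
Then
$\nabla_{z_j}C_{\mathbf v}=\nabla b_{v_j}(z_j)+\lambda\nabla a_{v_j}(z_j)$
for some $\lambda\ge0$, and
$\langle\nabla a_{v_j}(z_j),\zeta\rangle\le0$. The map $\nabla b_{v_j}$
is $\frac12$-Lipschitz and fixes $v_j$. Therefore
\[
\langle z_j-\nabla_{z_j}C_{\mathbf v},\zeta\rangle\ge\tfrac12\|\zeta\|^2,
\]
and the gradient norm is at least $\|\zeta\|/2$. Apply this to the
first $j$ with $z_j\ne v_j$, and to the first $j$ with
$\|z_j-v_j\|>1/8$. A maximizer exists because $C_{\mathbf v}$ is
bounded.
\end{proof}

Fix integers $q,m\ge1$. The variables are $x=(x_0,\dots,x_q)$ and
$s=(s_{k,j})_{1\le k\le q,\,1\le j\le m}$, with all blocks in $\R^d$.
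Let $u_0$ be the first standard basis vector. The \emph{secrets}
$u_1,\dots,u_q$ and $v_{k,j}$ are independent, uniformly random
standard basis vectors. Write $\mathbf u=(u_0,\dots,u_q)$,
$\mathbf v_k=(v_{k,j})_j$, $s_k=(s_{k,j})_j$, and $A_k=A_{u_k}(x_k)$.
For $1\le k\le q$, set
\begin{gather*}
S_k=\sum_{i=k}^qA_i,\qquad w_k=A_{k-1}\,\psi(S_k/2),\\
l_k=a_{u_{k-1}}(x_{k-1})\,b_{u_k}(x_k),\\
\chi_k=\psi\Big(\frac2m\sum_{j=1}^ma_{v_{k,j}}(\sqrt m\,s_{k,j})\Big).
\end{gather*}
The normalized objectives are
\begin{align*}
\bar F(x)&=C_{\mathbf u}(x)-\tfrac12\|x\|^2,\\
\bar J(x,s)&=\bar F(x)-\sum_{k=1}^ql_k\,\psi(S_k)\,\chi_k,\\
\bar G(x,s)&=\sum_{k=1}^qw_k^2\Big[\frac1m
C_{\mathbf v_k}\Big(\frac{\sqrt m\,s_k}{w_k}\Big)-\bar b\Big]
-\tfrac12\|s\|^2,
\end{align*}
where a summand with $w_k=0$ is zero. The gate $w_k$ switches on the
$k$th tactical chain. Until half of that chain is found, $\chi_k$
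cancels the $k$th strategic link.

We also write
$\bar G=\sum_{k,j}t_{k,j}-\bar b\sum_kw_k^2-\frac12\|s\|^2$, where
\begin{gather*}
t_{k,j}=\Lambda_{k,j}(w_k/\sqrt m,\,s_{k,j-1},\,s_{k,j}),\\
\Lambda_{k,j}(\tau,z,z')=\tau^2a_{v_{k,j-1}}(z/\tau)\,b_{v_{k,j}}(z'/\tau).
\end{gather*}
Here $\Lambda_{k,j}=0$ for $\tau\le0$. For $j=1$, the bump factor and
its argument are omitted.

\begin{lemma}\label{lem:inst}
There is an absolute constant $c_0\ge\bar b$ such that:
\begin{enumerate}
\item[(a)] $\bar F$, $\bar J$, and $\bar G$ are $c_0$-smooth, and
\begin{gather*}
\|\nabla_x\bar G\|\le c_0,\qquad
\|\nabla_x\bar J-\nabla\bar F\|\le c_0,\\
\|\nabla t_{k,j}\|\le c_0/\sqrt m,\qquad
-c_0\le\bar G+\tfrac12\|s\|^2\le0;
\end{gather*}
\item[(b)] wherever $\bar J\ne\bar F$ or
$\nabla_x\bar J\ne\nabla\bar F$, we have
$\|\nabla_s\bar G\|\ge1/(16\sqrt m)$;
\item[(c)] $\bar G(x,\cdot)$ has exactly one stationary point, and it
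is $\frac12$-strongly concave if $m=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Dots denote derivatives along a unit-speed line in $(x,s)$.

\textbf{Gates.}
We first show that, for both $\omega_k=w_k$ and
$\omega_k=l_k\psi(S_k)$,
\begin{equation}\label{eq:gates}
\sum_k\big(|\omega_k|+|\dot\omega_k|+|\ddot\omega_k|\big)\lesssim1 .
\end{equation}
Only indices in $I=\{k:S_k<4\}$ contribute. Since $S_k$ is
nonincreasing in $k$, the set $I$ is a final segment, and
$\sum_{k\in I}A_{k-1}\le5$. For $k\in I$, \eqref{eq:self} gives
\[
|\dot S_k|\lesssim\sum_{i\ge k}\sqrt{A_i}\,\|\dot x_i\|\le\sqrt{S_k}\le2,
\]
and $|\ddot S_k|\lesssim\sum_i\|\dot x_i\|^2\le1$.

Let $f_k$ be $A_{k-1}$ or $l_k$, and let
$\delta_k^2=\|\dot x_{k-1}\|^2+\|\dot x_k\|^2$, so that
$\sum_k\delta_k^2\le2$. Then $0\le f_k\lesssim A_{k-1}$ and
$|\ddot f_k|\lesssim\delta_k^2$, and \eqref{eq:self} gives
$|\dot f_k|\lesssim\sqrt{A_{k-1}}\,\delta_k$. By Cauchy--Schwarz,
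$\sum_{k\in I}(f_k+|\dot f_k|+|\ddot f_k|)\lesssim1$. The product rule
now proves \eqref{eq:gates}.

\textbf{Strategic objectives.}
The bound $\sum_k|\ddot l_k|\lesssim1$ gives the smoothness of
$\bar F$. The argument of $\psi$ in $\chi_k$ has $m$ gradient blocks of
norm $\lesssim m^{-1/2}$ and a block-diagonal Hessian of norm
$\lesssim1$. So $|\dot\chi_k|+|\ddot\chi_k|\lesssim1$. With
\eqref{eq:gates}, this proves both claims about $\bar J$ in (a).

\textbf{Tactical objective.}
For $\tau>0$ and $i\in\{1,2\}$, the order-$i$ derivatives of
$a_v(z/\tau)$ and $b_v(z/\tau)$ in $(\tau,z)$ are $\lesssim\tau^{-i}$.
This holds because $\|z/\tau\|$, respectively
$|\langle v,z\rangle/\tau|$, is bounded wherever these derivatives are
nonzero. Hence $|\Lambda_{k,j}|\lesssim\tau^2$,
$\|\nabla\Lambda_{k,j}\|\lesssim\tau$, and
$\|\nabla^2\Lambda_{k,j}\|\lesssim1$ on $\tau>0$. The extension by zero
is therefore $C^1$, with an $\cO(1)$-Lipschitz gradient.

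The chain rule gives $\|\nabla t_{k,j}\|\lesssim m^{-1/2}$. Also,
$\dot t_{k,j}$ is locally Lipschitz, and almost everywhere on the line
\[
|\ddot t_{k,j}|\lesssim\frac{\dot w_k^2+|\ddot w_k|}{m}
+\|\dot s_{k,j-1}\|^2+\|\dot s_{k,j}\|^2 .
\]
If $\dot s=0$, then $|\dot t_{k,j}|\lesssim|\dot w_k|/m$. Sum these
bounds over $k,j$ and use \eqref{eq:gates}, which also controls
$\sum_kw_k^2$ and its first two derivatives. This gives the smoothness
of $\bar G$ and the bound on $\nabla_x\bar G$. The last inequality in
(a) follows from $0\le C_{\mathbf v_k}\le m\bar b$.

\textbf{Coupling.}
Each product $l_k\psi(S_k)\chi_k$ is nonnegative, so its gradient
vanishes wherever it does. Under the hypothesis of (b), some product is
thus positive. For that $k$ we have $A_{k-1}=1$ and $S_k<2$, so
$w_k=1$. Since $\chi_k>0$, the point $z=\sqrt m\,s_k$ has
$\|z_j-v_{k,j}\|>1/8$ for some $j$. As
$\nabla_{s_k}\bar G=(\nabla C_{\mathbf v_k}(z)-z)/\sqrt m$,
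Lemma~\ref{lem:chain} proves (b).

\textbf{Uniqueness.}
The function $\bar G(x,\cdot)$ is separable over $k$. By
Lemma~\ref{lem:chain}, its only stationary point is
$s_k=w_k\mathbf v_k/\sqrt m$; this also holds when $w_k=0$. For $m=1$,
strong concavity follows from $|\varphi''|\le\frac12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\textbf{Scaling.}
Let $c_1=1/(1536c_0^2)$. Take $r$ and an integer $m$ with
\begin{equation}\label{eq:range}
\frac{\epsilon}{c_1L}\le r\le\frac{c_1\Delta}{\epsilon},\qquad
1\le m\le\Big(\frac{c_1BLr}{\epsilon}\Big)^2,
\end{equation}
and put $q=\lfloor c_1\Delta/(\epsilon r)\rfloor\ge1$. With
$s=(y_1+y_2)/(\sqrt2\,r)$, define
\begin{align*}
F(x)&=32\epsilon r\,\bar F(x/r),\qquad
J^{\str}=32\epsilon r\,\bar J(x/r,s),\\
G(x,y)&=\frac{Lr^2}{3c_0}\bar G(x/r,s)-\frac L4\|y_1-y_2\|^2 .
\end{align*}
The initial point is the origin. We check the required properties using
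Lemma~\ref{lem:inst}.

Both $F$ and $J^{\str}\le F$ are smooth with constant
$32c_0\epsilon/r\le L$. Moreover,
$\sup F-F(0)\le32\epsilon r\bar b(q+1)\le\Delta$ and $G\le0=G(0,0)$.

In the orthonormal coordinates $(y_1\pm y_2)/\sqrt2$, the two terms of
$G$ depend on disjoint variables. They are $(L/3)$-smooth and
$L$-smooth, so $G$ is $L$-smooth. Its curvature in a single $y_i$ is at
most $L/6-L/2=-L/3$. Parts (a) and (c) give property 2, and (b) then
gives $F(x)=J^{\str}(x,y^*(x))$.

The bias has norm at most $32c_0\epsilon$. Wherever it is nonzero, (b)
and \eqref{eq:range} give
\[
B\|\nabla_yG\|\ge\frac{BLr}{48c_0\sqrt m}\ge32c_0\epsilon .
\]
So Assumption~\ref{as:coupling} holds. Finally,
$\|\nabla_xG\|\le Lr$, and for $m=1$ the function $G(x,\cdot)$ is
$(L/\kappa_0)$-strongly concave with $\kappa_0=6c_0$.

\textbf{Tactical noise.}
Call $t_{k,j}$ \emph{active} at a point if $w_k>0$ and its bump factor,
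if present, is positive. An inactive term has zero value and, being
nonnegative, zero gradient. Let $\Gamma$ be the contribution to
$\nabla G$ of the lexicographically last active term, or $0$ if there
is none. Then $\|\Gamma\|\le Lr/\sqrt m$. A tactical episode returns
\[
\nabla G+(\xi/p-1)\Gamma,\qquad
\frac1p=1+\frac{m\sigma_{\tac}^2}{L^2r^2},
\]
with a fresh $\xi\sim\mathrm{Bernoulli}(p)$. This estimate is unbiased
and has variance $(1/p-1)\|\Gamma\|^2\le\sigma_{\tac}^2$.

\textbf{Information in one query.}
Let $m'=\lceil m/2\rceil$. Group the secrets into $qm'$ \emph{keys},
ordered lexicographically. Key $(k,j)$ is $v_{k,j}$ for $j<m'$, and key
$(k,m')$ is $(v_{k,m'},\dots,v_{k,m},u_k)$. We release the next key
after each episode with $\xi=1$.

Say that $z\in\R^d$ \emph{points at} the $i$th basis vector if its
$i$th coordinate strictly exceeds all the others. A vector points at no
more than one basis vector. If $z$ does not point at $u$, then every
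positive multiple of $z$ is at distance at least $1/\sqrt2$ from $u$.
Call a query \emph{blind} if no block $x_k$ or $s_{k,j}$ whose secret
is unreleased points at that secret. At a blind query, all bumps of
unreleased secrets vanish together with their gradients.

Consider a blind query, and let $(k,j)$ be the first unreleased key.
All $S_i$ and $w_i$, and their gradients, are determined by the query
and the released keys. Moreover $S_k=0$, and $w_i=l_i=0$ for $i>k$. At
most $j-1\le m/2$ bumps in $\chi_k$ are nonzero, so $\chi_k=1$. Write
\[
\bar J=b_{u_0}(x_0)+\sum_{i=1}^ql_i\,(1-\psi(S_i)\chi_i)-\tfrac12\|x\|^2 .
\]
The summands are nonnegative, and those with $i\ge k$ vanish at the
query. Their gradients therefore vanish too. So the strategic answer is
determined by the query and the released keys.

For a tactical episode, every term after $t_{k,j}$ is inactive. The
query and the released keys determine the gradients of the earlier
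terms, and they determine which terms are active. If $t_{k,j}$ is
inactive, it contributes nothing. If it is active, it is the last
active term, and its gradient is multiplied by $\xi/p$. Thus the answer
is determined by the query, the released keys, $\xi$, and, only when
$\xi=1$, key $(k,j)$.

\textbf{Adaptive algorithms.}
Fix an algorithm with budgets $(K,\mathsf T)$, where
$\mathsf T\le qm/(8p)$. Take $d\ge4q(m+1)(K+\mathsf T+1)$. Consider an
ideal run that answers every query, blind or not, by the rules just
derived, treating the bumps of unreleased secrets as zero. With the
same randomness, the ideal and real runs agree as long as the ideal
queries are blind.

Condition on the algorithm's seed and on the coins and keys revealed so
far in the ideal run. The unreleased secrets remain independent and
uniform. Hence each query, and likewise the output, fails to be blind
with probability at most $q(m+1)/d$. By a union bound, all are blind
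with probability at least $3/4$. The expected number of released keys
is at most $p\mathsf T\le qm'/4$. By Markov's inequality, the last key
stays unreleased with probability at least $3/4$.

With probability at least $1/2$ both events occur, and then $\hat x_q$
does not point at $u_q$ in the real run. Lemma~\ref{lem:chain}, applied
to $\bar F$, gives $\|\nabla F(\hat x)\|\ge2\epsilon$. For some fixed
choice of secrets we therefore have
$\E\|\nabla F(\hat x)\|^2\ge2\epsilon^2$. It follows that
\begin{equation}\label{eq:lb}
\mathsf T^*(\epsilon)\ge\frac{qm}{8p}
\ge\frac{c_1\Delta\,m^2\sigma_{\tac}^2}{16\,\epsilon L^2r^3}.
\end{equation}

\textbf{The three regimes.}
For Regime I, take $m=1$ and $r=\epsilon/(c_1L\min\{1,B\})$. For
Regimes II and III, take $r=M/L$ and $r=c_1\Delta/\epsilon$,
respectively, with $m=\lfloor(c_1BLr/\epsilon)^2\rfloor$. For small
$\epsilon$, each choice satisfies \eqref{eq:range} and gives an
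instance of the stated regime. Substituting into \eqref{eq:lb} proves
the three bounds.
\end{proof}

\subsection{Consequences for the Update Schedule}

The rate $K^{-1/2}$ cannot be improved when $\sigma_{\str}>0$. Arjevani
et al.\ \cite{arjevani} show that, for small $\epsilon$, any randomized
algorithm needs $\Omega(\Delta L\sigma_{\str}^2\epsilon^{-4})$ unbiased
gradient samples of variance $\sigma_{\str}^2$ to guarantee
$\E\|\nabla F(\hat x)\|\le\epsilon$ for $L$-smooth $F$ with initial gap
$\Delta$. Their problem is the case $h=\nabla F$,
$G=-\frac L2\|y\|^2$ of ours.

Now suppose a method attains $\cO(K^{-1/2})$ with $N_f$ tactical
episodes per strategic update. Theorem~\ref{thm:lower} with
$\epsilon\asymp K^{-1/4}$ forces $N_f=\Omega(K^{1/4})$ in Regime II and
$N_f=\Omega(K^{1/2})$ in Regime III. The schedules of
Corollary~\ref{cor:rate} therefore have the smallest possible order.

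\begin{remark}
If $N_f=1$ is imposed in Regime II, Theorem~\ref{thm:upper} with
$\alpha\asymp K^{-3/5}$ and $\beta\asymp K^{-2/5}$ gives
$P=\cO(K^{-2/5})$. This is the rate obtained in \cite{hong,zdr} under
strong convexity or monotonicity. In Regime II it holds without
curvature, and Theorem~\ref{thm:lower} shows that it is then optimal.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSION}

AHPG converges at the optimal rate $\cO(1/\sqrt K)$ without warm-start,
round-robin, or PL hypotheses. It needs order $1$, $K^{1/4}$, or
$K^{1/2}$ tactical episodes per strategic update, depending on how
strongly strategic changes can disturb the team. No algorithm in the
same gradient model improves the resulting episode exponents.

Two questions remain open. In Regime I, our bounds match in $\epsilon$
but not in $\kappa$ and $B$. Also, the lower bounds are dimension-free
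statements about the stochastic-gradient model, and methods that
exploit the transition structure of a particular decision process may
need fewer episodes.

\begin{thebibliography}{99}

\bibitem{chmas} D.~Wang, J.~Xu, Y.~Zhang, and W.~Ren, ``CHMAS: A
coupled hierarchical framework for multi-agent reinforcement
learning,'' arXiv:2607.19555, 2026.

\bibitem{borkar} V.~S. Borkar, ``Stochastic approximation with two time
scales,'' \emph{Systems \& Control Letters}, vol.~29, no.~5, 1997.

\bibitem{hong} M.~Hong, H.-T. Wai, Z.~Wang, and Z.~Yang, ``A
two-timescale stochastic algorithm framework for bilevel optimization:
Complexity analysis and application to actor-critic,'' \emph{SIAM J.
Optim.}, vol.~33, no.~1, 2023.

\bibitem{zdr} S.~Zeng, T.~T. Doan, and J.~Romberg, ``A two-time-scale
stochastic optimization framework with applications in control and
reinforcement learning,'' \emph{SIAM J. Optim.}, vol.~34, no.~1, 2024.

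\bibitem{alset} T.~Chen, Y.~Sun, and W.~Yin, ``Tighter analysis of
alternating stochastic gradient method for stochastic nested
problems,'' arXiv:2106.13781, 2021.

\bibitem{zengdoan} S.~Zeng and T.~T. Doan, ``Fast two-time-scale
stochastic gradient method with applications in reinforcement
learning,'' arXiv:2405.09660, 2024.

\bibitem{huang} Y.~Huang, Z.~Wu, S.~Ma, and Q.~Ling, ``Single-timescale
multi-sequence stochastic approximation without fixed point smoothness:
Theories and applications,'' arXiv:2410.13743, 2024.

\bibitem{yang} J.~Yang, A.~Orvieto, A.~Lucchi, and N.~He, ``Faster
single-loop algorithms for minimax optimization without strong
concavity,'' in \emph{AISTATS}, 2022.

\bibitem{smfg} S.~Zeng \emph{et al.}, ``Learning in Stackelberg mean
field games: A non-asymptotic analysis,'' arXiv:2509.15392, 2025.

\bibitem{niu} A.~Niu, K.~Wang, and J.~Ziani, ``Finding a multiple
follower Stackelberg equilibrium: A fully first-order method,''
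arXiv:2509.08161, 2025.

\bibitem{maheshwari} C.~Maheshwari, J.~Cheng, S.~S. Sastry, L.~Ratliff,
and E.~Mazumdar, ``Follower agnostic methods for Stackelberg games,''
arXiv:2302.01421, 2023.

\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster,
N.~Srebro, and B.~Woodworth, ``Lower bounds for non-convex stochastic
optimization,'' \emph{Math. Program.}, vol.~199, 2023.

\bibitem{kwon} J.~Kwon, D.~Kwon, and H.~Lyu, ``On the complexity of
first-order methods in stochastic bilevel optimization,'' in
\emph{ICML}, 2024.

\bibitem{gu} Z.~Gu, Q.~Wu, and J.~Yang, ``An
$\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC
bilevel optimization with first-order oracles,'' arXiv:2609.21905,
2026.

\bibitem{panyang} L.~Pan and J.~Yang, ``Optimal stochastic bilevel
optimization with first-order oracles,'' arXiv:2610.01843, 2026.

\bibitem{karimi} H.~Karimi, J.~Nutini, and M.~Schmidt, ``Linear
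convergence of gradient and proximal-gradient methods under the
Polyak--{\L}ojasiewicz condition,'' in \emph{ECML PKDD}, 2016.

\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford,
``Lower bounds for finding stationary points I,'' \emph{Math.
Program.}, vol.~184, 2020.

\bibitem{li} H.~Li, Y.~Tian, J.~Zhang, and A.~Jadbabaie, ``Complexity
lower bounds for nonconvex-strongly-concave min-max optimization,'' in
\emph{NeurIPS}, 2021.

\bibitem{panli} S.~Pan and J.~Li, ``Lower bounds for nonconvex--P{\L}
minimax optimization,'' arXiv:2608.26799, 2026.

\end{thebibliography}

\end{document}
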